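# Why Is the Nearest Neighbor Almost the Farthest?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A nearest neighbor (NN) query asks for the data point closest to a given query point. Beyer, Goldstein, Ramakrishnan and Shaft [2, 3] found a basic limit on what such a query can tell us: *if the variance of the query-to-data distance becomes negligible against its squared mean, then with probability tending to 1 the farthest data point is barely farther than the nearest.*

The proofs we know first show that all the distances are close to their mean, and then pass to the ratio of the largest to the smallest. The passage uses either a specially chosen interval [2] or the continuous mapping theorem [3]. This paper contributes the following:

- We prove the theorem, at full strength, in two lines of inequalities. The first compares the nearest and farthest points directly, and the second takes an expectation. No auxiliary interval and no limit theorem is needed.

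- We show that the same comparison gives the best possible bound in terms of relative variance, in every dimension and for every dataset size.

- We deduce exactly how fast the dataset may grow before the variance condition stops being sufficient.

The proof is in Section 3 and uses nothing from the other sections. Section 5 compares it with earlier work.

## 2 On the Cost of a Distinct Nearest Neighbor

Measure distances in units of their mean, and imagine that all data points start at distance 1 from the query. Suppose we want the nearest point to be less than $0.8$ times as far away as the farthest. We can pull one point in by more than $0.2$, push one out by more than $0.25$, or do some of each. Whatever we do, the total displacement exceeds $0.2$.

A distinct nearest neighbor thus has a fixed cost in displacement, whatever the dimension. The variance condition makes the expected total displacement tend to zero, so this cost can only rarely be paid.

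## 3 A Direct Proof in High-Dimensional Spaces

We write $P[\cdot]$, $\mathcal{E}[\cdot]$ and $\mathrm{var}(\cdot)$ for probability, expectation and variance. The setting is that of [2]. The dataset size $n$ and the exponent $0<p<\infty$ are fixed, and the distributions depend on the dimension $m$.

**Definition 1**

- $\vec Q\sim F_{\rm query}$ *is the query point, and* $\vec X_1,\dots,\vec X_n\sim F_{\rm data}$ *are the data points. The data points may depend on one another.*
- $d$ *is the* $L_p$ *distance, and* $D_m=d(\vec Q,\vec X_1)$.
- $\mathrm{DMIN}_m$ *and* $\mathrm{DMAX}_m$ *are the least and greatest of the distances* $d(\vec Q,\vec X_k)$.
- $J_{m,\varepsilon}$ *counts the indices* $k$ *with* $d(\vec Q,\vec X_k)\le(1+\varepsilon)\mathrm{DMIN}_m$.
- $v_m=\mathrm{var}(D_m^p)/(\mathcal E[D_m^p])^2$ *is the relative variance. Writing it presupposes that* $0<\mathcal E[D_m^p]<\infty$ *and that the variance is finite.*

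**Theorem 1 ([2])** *Suppose that $\vec Q$ is independent of each $\vec X_k$ and that $\lim_{m\to\infty}v_m=0$. Then for every $\varepsilon>0$,*
$$\lim_{m\to\infty}P[J_{m,\varepsilon}=n]=1.$$

**Proof:** Put $\theta=(1+\varepsilon)^{-p}<1$ and $Y_k=d(\vec Q,\vec X_k)^p/\mathcal E[D_m^p]$. Each distance is distributed as $D_m$, so $\mathcal E[(Y_k-1)^2]=v_m$.

**Step 1.** If $J_{m,\varepsilon}<n$, then the nearest point $i$ and the farthest point $j\ne i$ satisfy $Y_i<\theta Y_j$, and so
$$1-\theta\;<\;(1-Y_i)+\theta\,(Y_j-1)\;\le\;\sum_{k=1}^n|Y_k-1|. \tag{1}$$

**Step 2.** The sum is never negative, so taking expectations and using $\mathcal E|Z|\le\sqrt{\mathcal E[Z^2]}$ gives
$$(1-\theta)\,P[J_{m,\varepsilon}<n]\;\le\;\sum_{k=1}^n\mathcal E|Y_k-1|\;\le\;n\sqrt{v_m}\;\longrightarrow\;0. \tag{2}$$
■

The ratio form of the result, Lemma 2 of [2], follows at once. We read $0/0$ as $1$, and $x/0$ as $\infty$ for $x>0$.

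**Corollary 2** *Under the hypotheses of Theorem 1, $\mathrm{DMAX}_m/\mathrm{DMIN}_m\to1$ in probability.*

**Proof:** The ratio is at least 1, and it exceeds $1+\varepsilon$ exactly when $J_{m,\varepsilon}<n$. ■

Two questions remain:

- How much of the hypothesis did we use?
- How large can $P[J_{m,\varepsilon}<n]$ be in a given dimension?

Section 3.1 answers the first and Section 4 the second.

### 3.1 Scope of the Proof

#### 3.1.1 Other Distance Functions

The only property of $d$ that we used is nonnegativity. Independence of the query served only to give the $n$ distances a common distribution. The proof therefore also covers the version in [3], where $d$ is an arbitrary nonnegative function depending on $m$, and $p$ is any positive constant.

#### 3.1.2 Distances with Infinite Variance

The variance enters only in the last inequality of (2). The conclusion thus holds under the weaker condition
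$$\mathcal E\bigl|D_m^p-\mathcal E[D_m^p]\bigr|\,\big/\,\mathcal E[D_m^p]\to0,$$
even if the variance is infinite in every dimension.

## 4 The Exact Bound in a Fixed Dimension

Estimate (2) was chosen for brevity, and its rate $\sqrt{v_m}$ is not optimal. If we bound the middle expression of (1) by squares instead of absolute values, and rescale, nothing is lost. Below, a *workload* is a joint distribution as in Definition 1 with the query independent of the data. We keep $\theta=(1+\varepsilon)^{-p}$ and define
$$g(t)=\frac{(1-t)^2}{1+t^2}.$$

**Theorem 3** *Fix $n\ge2$, $m\ge1$ and $p,\varepsilon,v>0$. Over all workloads with $v_m\le v$,*
$$\sup P[J_{m,\varepsilon}<n]\;=\;\min\left\{1,\ \frac{n}{g(\theta)}\cdot\frac{v}{1+v}\right\}. \tag{3}$$

**Proof:**

**Step 1.** We prove the upper bound. With $Y_k$ as before, put $Z_k=Y_k/(1+v_m)$. Since $\mathcal E[Y_k]=1$ and $\mathcal E[Y_k^2]=1+v_m$,
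$$\mathcal E[(Z_k-1)^2]=\frac{v_m}{1+v_m}\le\frac{v}{1+v}.$$
If $J_{m,\varepsilon}<n$, then $Z_i<\theta Z_j$ for some $i\ne j$. By the Cauchy–Schwarz inequality,
$$(1-\theta)^2<\bigl((1-Z_i)+\theta(Z_j-1)\bigr)^2\le(1+\theta^2)\sum_{k=1}^n(Z_k-1)^2.$$
Taking expectations gives $g(\theta)\,P[J_{m,\varepsilon}<n]\le nv/(1+v)$.

**Step 2.** We construct workloads that approach the bound. For $0<t<\theta$, let
$$b=\frac{1+t}{1+t^2},\qquad a=tb,\qquad q=\min\left\{1,\ \frac{n}{g(t)}\cdot\frac{v}{1+v}\right\}.$$
With probability $q$, let $(W_1,\dots,W_n)$ be a uniformly random permutation of $(a,b,1,\dots,1)$. Otherwise let it be $(1,\dots,1)$. Take $\vec Q=\vec0$ and $\vec X_k=(W_k^{1/p},0,\dots,0)$. The data points have a common distribution, and $d(\vec Q,\vec X_k)^p=W_k$. Because $a<\theta b$, we have $P[J_{m,\varepsilon}<n]=q$.

**Step 3.** We check the relative variance. Since
$$a+b=a^2+b^2=\frac{(1+t)^2}{1+t^2}=2-g(t),$$
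we get $\mathcal E[W_1]=\mathcal E[W_1^2]=1-s$, where $s=q\,g(t)/n\le v/(1+v)$. Hence $v_m=s/(1-s)\le v$. As $t$ increases to $\theta$, the probability $q$ tends to the right side of (3). ■

### 4.1 Datasets That Grow with the Dimension

Let the dataset size be $n_m\ge2$, and suppose that $v_m\to0$. By Theorem 3, the conclusion of Theorem 1 still holds if $n_mv_m\to0$.

This condition cannot be relaxed, even for independent data points. Take any sequences $n_m\ge2$ and $v_m\to0$ with $n_mv_m\not\to0$, and put $s_m=v_m/(1+v_m)$. Place the query at the origin. Independently place each data point at the origin with probability $s_m$, and at $(1,0,\dots,0)$ otherwise. The relative variance is $s_m/(1-s_m)=v_m$, while
$$P[J_{m,\varepsilon}<n_m]=1-(1-s_m)^{n_m}-s_m^{n_m}\ge1-e^{-n_ms_m}-s_m,$$
which does not tend to zero.

## 5 Comparing the Proof with Earlier Work

The proof in [2] solves $(1+\delta)/(1-\delta)=(1+\varepsilon)^p$ for a second tolerance $\delta$. It shows that the conclusion holds when every $Y_k$ lies in $[1-\delta,1+\delta]$. It then passes to the complementary event, splits that event by a union bound, and estimates each part by Chebyshev's inequality. The same interval is the starting point of [5], and [6] obtains finite-dimensional bounds from Chebyshev's inequality.

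The shortest earlier proof we know is the one in the conference version [3], which uses the same normalization $Y_k$ as ours. It shows that each $Y_k$ tends to 1 in probability, and then that the vector $(Y_1,\dots,Y_n)$ converges. It applies the continuous mapping theorem (Slutsky's theorem) to the minimum and the maximum, and again to their quotient. This is brief because general facts about convergence in probability are quoted. Proving those facts brings back the second tolerance and the union bound.

Both arguments go through the intermediate claim that, with high probability, all the distances are near the mean. Our proof removes that stage. Inequality (1) is linear in the two extreme distances, so there is no tolerance to choose and no denominator to keep away from zero. What remains is Markov's inequality for a single sum, and the fact that $(\mathcal E|Z|)^2\le\mathcal E[Z^2]$. The earlier proofs are also elementary, and the gain is that this one is complete in two lines.

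The interval method gives the bound $nv_m(1+\theta)^2/(1-\theta)^2$. This is better than (2) for small $v_m$. It exceeds the second term in (3), taken at $v=v_m$, by the factor $(1+v_m)(1+\theta)^2/(1+\theta^2)$, which is close to 2 for small $\varepsilon$ and $v_m$.

Our techniques have classical sources. Bounding a linear combination of order statistics by the deviations of the whole sample, and then averaging with no independence assumption, is the approach of Arnold and Groeneveld [1]. Theorem 3 follows the standard method for sharp Chebyshev inequalities, as in Marshall and Olkin [7]: dominate an indicator by a quadratic, and build an example supported where the two agree. The rescaling by $1+v_m$ is the analogue of the shift in Cantelli's inequality. We are not aware of an earlier proof of Theorem 1 through (1), or of an earlier statement of (3).

Other work addresses different questions. Converses to Theorem 1 are studied in [4]. In [5, 8], the dataset may grow at any subexponential rate, under stronger assumptions on the distribution. Section 4.1 shows that a variance condition alone cannot replace those assumptions.

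## 6 Conclusions

The nearest neighbor can stand apart from the farthest only if the normalized $p$-th powers of the distances deviate from 1 by more than $1-(1+\varepsilon)^{-p}$ in total. The expected total deviation is at most $n\sqrt{v_m}$. These two facts prove the theorem of Beyer, Goldstein, Ramakrishnan and Shaft. Measuring the deviation by squares gives the exact worst-case probability, and $n_mv_m\to0$ is the precise condition under which the theorem extends to growing datasets.
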